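# TIERS: Recovering Smoothed Sigmoid and SiLU Networks of Any Depth from High-Precision Graduated Labels or Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, TIERS (Temperature-Indexed Estimation by Residual Sweeps), that recovers deep networks in time polynomial in both depth and width. The network is fully connected and has unknown architecture. Its parameters are arbitrary polynomially bounded numbers subject to an inverse-polynomial random perturbation. Labels must be accurate to polynomially many bits. For sigmoid networks on $d$ inputs, TIERS recovers the architecture and all parameters, up to symmetry, from the *graduated labels* of $d+1$ points. These are the outputs of the network at polynomially many activation temperatures. For SiLU networks, it recovers the function from ordinary non-adaptive queries, given a direction along which the signal neither vanishes nor explodes. If one-way functions exist, the sigmoid guarantee fails when only one temperature is available, and also when labels have low precision.

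## 1 Introduction

A generalized linear model predicts $\phi(\langle \mathbf w,\mathbf x\rangle)$ for an activation function $\phi$, and its squared loss is usually non-convex. Dey, Mukhoty and Kar [7] address this by *graduation*. Their method, AGGLIO, replaces the activation by a version $\phi_\tau$ with a temperature parameter, such as $\sigma(\tau z)$ for the sigmoid $\sigma$, and changes $\tau$ in stages. Each stage fits the labels that the gold model would have produced at that temperature, so all stages have the same optimum. They leave the extension to networks with hidden layers open.

That problem has two parts. For one neuron, graduated labels are obtained from ordinary labels by inverting $\phi$. Can this be done for a deep network? And if the gold model supplies its graduated labels, as a teacher does in distillation, can the network be recovered efficiently? We show that the first answer is negative under a standard assumption. The second is positive at every depth, for smoothed networks and high-precision labels.

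**Key Idea.** Fix one input and regard its label as a function of $\tau$. At large $\tau$ all neurons saturate, and each small block of parameters first affects the label through a term of size about $e^{-\lambda\tau}$, with its own rate $\lambda$. The full expansion can have exponentially many terms above the noise floor, but these leading terms determine all the others. Peeling them off in one pass compounds errors, since each estimate must be far more accurate than the next. TIERS instead assigns each block its own temperature, from a decreasing arithmetic progression, and repeatedly refits the block there. In a suitable weighted norm this iteration is a contraction.

**Contributions.** All results concern fully connected networks with independently perturbed parameters (Definition 2). The two algorithms use labels with polynomially many correct bits.

1. **Sigmoid networks (Theorem 8).** Graduated labels at $d+1$ affinely independent inputs yield the depth, the widths and all parameters, up to symmetry, in polynomial time. One input already yields everything except the first-layer parameters. The temperatures are polynomially large in general. They lie in the range $(0,1]$ used by AGGLIO when the gold model has large gain.
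2. **SiLU networks (Theorem 9).** Scaling the input can replace changing the temperature. Non-adaptive queries on $d+1$ parallel lines yield the function in polynomial time, provided the direction of the lines is regular (Definition 3).
3. **Limits (Theorem 10).** If one-way functions exist, smoothed sigmoid networks cannot be learned efficiently from ordinary labels of any prescribed polynomial precision on Boolean inputs. Nor can networks of size $N$ be learned from $N^{1-c}$-bit labels at all temperatures.

## 2 Related Works

**Identifiability.** Sussmann [18] proved that a minimal one-hidden-layer tanh network is determined by its function. Fefferman [8] proved this for generic deep networks by studying complex singularities, and Vlačić and Bölcskei [19] extended the theory. These results give no bound on running time or precision.

**Recovery from Queries.** For ReLU networks, polynomial guarantees are known for one hidden layer [3] and for a class with two hidden layers [5]. Extraction attacks on deeper ReLU networks [1, 2, 16] locate kinks with adaptive queries, and their efficiency rests partly on heuristics and experiments. For smooth deep networks, the closest work is that of Fiedler et al. [9]. They recover products of weight matrices from Hessians and fit the remaining parameters by gradient descent, without a polynomial guarantee for the whole procedure. We know of no earlier recovery guarantee for sigmoid or SiLU networks that is polynomial in both depth and width.

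**Hardness and Additional Labels.** Goel and Klivans [10] learn sigmoid networks with two nonlinear layers and unit-norm hidden weights. Deeper networks encode cryptographic functions [14], and hardness can survive parameter perturbation [6]. Additional labels can help. Distillation [13] changes the temperature of the output layer, and Daniely [4] shows that auxiliary labels computed from the internal values of a deep circuit make it learnable. Graduated labels change the temperature of all hidden layers but report only the final output.

**Exponential Sums.** We borrow exponential peeling [15], Prony's linear recurrence, and the Jacobi iteration for diagonally dominant systems. The perturbation model is that of smoothed analysis [17].

## 3 Problem Setting

A network has $d$ inputs, $L$ fully connected hidden layers of arbitrary widths, and an affine output unit $o$. The learner knows a bound $N\ge2$ on both $d$ and the total number of hidden neurons. It does not know the depth or the widths.

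**Definition 1 (Graduated Network).** At temperature $\tau>0$, each unit $v$ computes $z_v=b_v+\sum_uW_{vu}h_u$ from the preceding layer, and each hidden neuron outputs $h_v=\phi_\tau(z_v)$. Following [7], $\phi_\tau(z)=\sigma(\tau z)$ for the sigmoid, and $\phi_\tau(z)=\phi(\tau z)/\tau$ for the SiLU $\phi(z)=z\sigma(z)$. The *graduated label* of $\mathbf x$ is $f_\tau(\mathbf x)=z_o$, and $f=f_1$. A *$P$-bit label* may contain any error of magnitude at most $2^{-P}$.

**Definition 2 (Smoothed Network).** For $S\ge1$, a network is *$S$-smoothed* if its weights and biases are independent, lie in $[-S,S]$, and have densities bounded by $S$.

For example, take any network with polynomially bounded parameters and add independent uniform noise of inverse-polynomial width. The result is $S$-smoothed with $S$ polynomial.

We reduce both recovery problems to fitting a curve in the single variable $\tau$.

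**The Sigmoid Curve.** Fix $\mathbf x$, and let $\bar z_v$ be the pre-activation of $v$ when all sigmoids are replaced by hard thresholds. For hidden $v$, put $a_v=|\bar z_v|$ and $s_v=-\operatorname{sign}\bar z_v$. Put $s_o=1$ and $\omega_{vu}=s_vs_uW_{vu}$. A *flip* of a neuron negates its pre-activation and compensates in the next layer using $\sigma(z)=1-\sigma(-z)$. Flipping all neurons with $s_v=-1$ expresses $f_\tau(\mathbf x)$ as

$$
F(\tau)=\alpha+\sum_{u\in\text{layer }L}\omega_{ou}h_u,\qquad h_v=\sigma\Big(\tau\big(-a_v+\textstyle\sum_u\omega_{vu}h_u\big)\Big).\tag{1}
$$

Here $\alpha=\bar z_o$, and the inner sum is empty in layer 1.

The *leader* of a layer is its neuron with the least $a_v$. We regard $o$ as the leader of layer $L+1$. The *main edge* of a neuron goes to the leader of the next layer. For an edge $e$ leaving a hidden neuron, let $\pi(e)$ be the path that starts with $e$ and then follows main edges to $o$. If it contains $p+1$ hidden neurons, define

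$$
\lambda(e)=\sum_{\text{hidden }v\in\pi(e)}a_v,\qquad X_e(\tau)=\Big(\prod_{e'\in\pi(e)}\omega_{e'}\Big)\,\tau^p\exp(-\lambda(e)\tau).
$$

We call $p$ the *height* of the first neuron of the path. Leaders always refer to the true parameters.

**The SiLU Curve.** A SiLU network without biases satisfies $f_\tau(\mathbf x)=f(\tau\mathbf x)/\tau$. This suggests querying a general SiLU network along a line.

Fix a unit vector $\boldsymbol\xi$. Let $\zeta_v$ be the pre-activation of $v$ at $\boldsymbol\xi$ when biases are removed and SiLU is replaced by ReLU. Call $v$ *active* if $\zeta_v>0$. Let $\ell_v(\mathbf x)$ be the pre-activation of $v$, with biases, when active neurons are replaced by the identity and the others by zero. This is an affine function of $\mathbf x$.

**Definition 3 (Regular Direction).** For $A\ge N$, the direction $\boldsymbol\xi$ is *$A$-regular* if every hidden layer contains a neuron with $\zeta_v\ge1/A$, and all coefficients of $\ell_v$, for hidden $v$, have magnitude at most $A$.

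Under uniform He initialization with width $k$ and depth at most $k/1000$, a fixed direction is $\operatorname{poly}(N)$-regular with probability at least $0.9$ (Appendix B.3).

Put $a_v=|\zeta_v|$, and let $s_v=-1$ for active neurons and $s_v=1$ otherwise. Apply $\phi(z)=z+\phi(-z)$ at every active neuron and substitute layer by layer. For all $\mathbf x$ this gives

$$
f(\mathbf x)=\ell_o(\mathbf x)+\sum_vg_vh_v,\qquad h_v=\phi\Big(s_v\ell_v(\mathbf x)+\sum_{u\ne v}Q_{vu}h_u\Big).\tag{2}
$$

The number $g_u$ is the sum of the weight products over paths from $u$ to $o$ whose interior neurons are active. The number $Q_{vu}$ is $s_v$ times the same sum over paths from $u$ to $v$. On the line $\mathbf x=\mathbf x_0+\tau\boldsymbol\xi$ we obtain

$$
F(\tau)=\alpha+\alpha'\tau+\sum_vg_vh_v,\qquad h_v=\phi\Big(r_v+\sum_{u\ne v}Q_{vu}h_u\Big),\qquad r_v=c_v-a_v\tau,\tag{3}
$$

where $c_v=s_v\ell_v(\mathbf x_0)$ and $\alpha=\ell_o(\mathbf x_0)$.

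An estimate of $Q$ need not be acyclic. We therefore fix an integer $B\ge N$ and define $h$ in (2) and (3) by $B$ simultaneous updates starting from $h=0$. For the true $Q$ this gives the true values.

**Blocks and Levels.** Table 1 divides the parameters $\theta$ of each curve into blocks. We call $a_v$ and $c_v$ *shape parameters*, and all other parameters *coefficients*.

*Table 1: Blocks, levels and leading terms.*

| Curve | Block | Parameters | Level | Leading term |
|---|---|---|---|---|
| Sigmoid | base | $\alpha$ | $0$ | $\alpha$ |
| Sigmoid | neuron $u$ with main edge $e$ | $a_u,\omega_e$ | $\lambda(e)$ | $X_e$ |
| Sigmoid | pair joined by a non-main edge $e$ | $\omega_e$ | $\lambda(e)$ | $X_e$ |
| SiLU | base | $\alpha,\alpha'$ | $0$ | $\alpha+\alpha'\tau$ |
| SiLU | neuron $v$ | $a_v,c_v,g_v$ | $a_v$ | $g_vr_ve^{r_v}$ |
| SiLU | pair $\{u,v\}$, $u\ne v$ | $Q_{vu},Q_{uv}$ | $a_u+a_v$ | $[g_vQ_{vu}(1+r_v)r_u+g_uQ_{uv}(1+r_u)r_v]e^{r_u+r_v}$ |

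**Definition 4 (Separated Curve).** A curve is *$B$-separated* if:

- it has at most $B$ blocks, whose levels lie in $[0,B]$ and differ pairwise by at least $\gamma=1/B$;
- all coefficients have magnitude at most $2^B$, and $|c_v|\le B$;
- all $\omega_e$ and $g_v$ have magnitude at least $2^{-B}$.

We list the blocks as $\theta_1,\dots,\theta_M$ in order of their levels $0=\lambda_1<\dots<\lambda_M$, and write $X_j$ for the leading terms. Each pair block comes after both of its neuron blocks. Each $a_v$ is a difference of two levels, so $a_v\ge\gamma$.

**Lemma 5 (Separation).** Consider an $S$-smoothed network and let $\delta\in(0,1)$.

(a) For the sigmoid, fix $\mathbf x\in[-1,1]^d$. There is $B=\operatorname{poly}(N,S,1/\delta)$ such that, with probability at least $1-\delta$, curve (1) is $B$-separated and the numbers $|\omega_e|$ differ pairwise by at least $1/B$.

(b) For SiLU, fix $\boldsymbol\xi$ and consider the curves (3) with $\mathbf x_0\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_d\}$. There is $B=\operatorname{poly}(N,S,A,1/\delta)$ such that, outside an event of probability $\delta$, all these curves are $B$-separated whenever $\boldsymbol\xi$ is $A$-regular.

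The proof is in Appendix B.

## 4 TIERS: Method Description

**Temperatures.** Set

$$
\Delta=B^{c_0},\qquad q=e^{-\gamma\Delta/2},\qquad \tau_j=2\Delta(B+2-j),\qquad T_j=\{\tau_j,\tau_j+1,\tau_j+2,\tau_j+3\}
$$

for $1\le j\le B+1$. Block $j$ will only ever be fitted on $T_j$.

Throughout, $C$ denotes a bound of the form $\Delta^{B^c}$, where $c$ is an absolute constant that may change between occurrences and does not depend on $c_0$. Factors such as $2^{B^2}$ and $\tau_1^B$ are absorbed into $C$. We choose the absolute constant $c_0$ so large that each of the finitely many such bounds is at most $q^{-1/2}$. This is possible because $\ln C=c_0B^c\ln B$, whereas $\ln q^{-1/2}=B^{c_0-1}/4$.

Call $\theta'$ *near* $\theta$ if its shape parameters are within $q$ of the true ones and its coefficients have magnitude at most $2^{B+1}$. Put $X_{M+1}=0$.

**Lemma 6 (Tier Structure).** A $B$-separated curve has the following properties for $\Delta\le\tau\le\tau_1+3$.

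(i) Let $i\le M$ and $j\le M+1$. At every $\theta'$ near $\theta$, the derivative of $F-X_j$ in any parameter of block $i$ has magnitude at most $Ce^{-\lambda_i\tau}$. If $i=j$, it has magnitude at most $Ce^{-(\lambda_j+\gamma)\tau}$.

(ii) At the true parameters, $|X_j(\tau)|\le Ce^{-\lambda_j\tau}$ for $j\le M$. For a neuron block, also $|X_j(\tau)|\ge e^{-\lambda_j\tau}/C$.

(iii) There is a polynomial-time routine Fit with the following guarantee for every $\eta\le q$. Given the type of block $j$, the earlier blocks to within $\eta$, and the values of $X_j$ on $T_j$ to within $\eta e^{-\lambda_j\tau_j}$, it returns $\theta_j$ to within $C\eta$. The type of a pair block includes its two neurons. For a sigmoid neuron, Fit also returns the exact height.

The proof is in Appendix A. In the sigmoid case, the first neuron found at each height is the leader of its layer. Heights therefore tell us which pairs of known neurons have a pair block.

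**Summary of TIERS.** The algorithm maintains a model made of the blocks found so far. Let $\hat F$ be its curve, with all missing neurons and connections omitted, and let $\hat X_j$ be its leading terms. Each stage examines the residual at a new temperature to identify the next block. It then sweeps over all known blocks until their errors are too small to hide the following one.

> **Algorithm 1: TIERS**
>
> **Input:** $B$, an accuracy $\varepsilon\in(0,1)$, and labels $y(\tau)$ for $\tau\in T_1\cup\dots\cup T_{B+1}$.
>
> Set $\Lambda=B+1+\lceil\ln(1/\varepsilon)\rceil$ and start with the empty model $\hat F=0$. For $J=1,2,\dots$:
>
> 1. **Identify.** If $J=1$, choose the base block. Otherwise, let $\nu$ be the least estimated level of a missing pair block whose two neurons are known, or $\nu=\Lambda$ if there is none.
>    - If $|y(\tau_J)-\hat F(\tau_J)|>e^{-(\nu-\gamma/2)\tau_J}$, choose a new neuron block.
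>    - Otherwise choose the pair block attaining $\nu$. If there is none, **return** the model.
> 2. **Insert.** Estimate the chosen block by applying Fit to $y-\hat F$ on $T_J$.
> 3. **Sweep.** Repeat $\Lambda\tau_1$ times: simultaneously for all $j\le J$, re-estimate block $j$ by applying Fit to $y-\hat F+\hat X_j$ on $T_j$.

The temperatures depend only on $B$, so all labels can be collected in advance.

## 5 Theoretical Guarantees

We first analyze one curve, and then assemble networks from $d+1$ curves.

### 5.1 A Single Curve

**Theorem 7.** Suppose Algorithm 1 receives $2\Lambda(\tau_1+3)$-bit labels of a $B$-separated curve. Then it finds exactly the blocks of the curve and returns every parameter to within $\varepsilon$, in time $\operatorname{poly}(B,\log(1/\varepsilon))$.

*Proof.* Introduce a dummy block $M+1$ of level $\lambda_{M+1}=\Lambda$, which is never inserted. Let $E_i$ be the largest parameter error in block $i$ if that block is in the model, and let $E_i=1$ otherwise.

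*The residual.* Suppose the model consists of an initial segment of the blocks, each with error at most $q$. Extend it to a full parameter vector $\tilde\theta$ by giving missing coefficients the value zero and missing shape parameters their true values. All outgoing coefficients of a missing neuron are then zero. Hence $\hat F=F(\cdot\,;\tilde\theta)$, and $\hat X_j:=X_j(\cdot\,;\tilde\theta)$ vanishes for missing blocks.

The segment from $\tilde\theta$ to $\theta$ is near $\theta$. Integrating Lemma 6(i) along it gives, for $\tau\in T_j$,

$$
\big|y-\hat F+\hat X_j-X_j\big|\le C\eta_je^{-\lambda_j\tau_j},\qquad
\eta_j=E_je^{-\gamma\tau_j}+\sum_{i\le M+1,\ i\ne j}E_ie^{-(\lambda_i-\lambda_j)\tau_j},\tag{4}
$$

for every $j\le M$. The dummy term accounts for the label error, which is at most $e^{-\Lambda\tau}$. For $j=M+1$, the same argument gives $|y-\hat F|\le C(1+\eta_{M+1})e^{-\Lambda\tau_{M+1}}$. Note also that $E_i\le\eta_j$ for $i<j$.

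*The weighted norm.* Define

$$
V_1=1,\qquad V_{i+1}=V_i\exp\big((\lambda_{i+1}-\lambda_i)(\tau_i-\Delta)\big),\qquad \rho=\max_{i\le M+1}E_i/V_i.
$$

For all $i\ne j$ we claim that

$$
V_ie^{-(\lambda_i-\lambda_j)\tau_j}\le q^2V_j.\tag{5}
$$

If $i>j$, the logarithm of the left side minus $\ln V_j$ is

$$
\sum_{k=j}^{i-1}(\lambda_{k+1}-\lambda_k)(\tau_k-\Delta-\tau_j)\le-\gamma\Delta,
$$

because $\tau_k\le\tau_j$. If $i<j$, it is

$$
-\sum_{k=i}^{j-1}(\lambda_{k+1}-\lambda_k)(\tau_k-\Delta-\tau_j)\le-\gamma\Delta,
$$

because $\tau_k\ge\tau_j+2\Delta$. This proves (5).

Since also $e^{-\gamma\tau_j}\le q^2$, we obtain $\eta_j\le(M+1)q^2\rho V_j$. Suppose that $\rho V_j\le1$ and that the blocks before $j$ are in the model. By (4) and Lemma 6(iii), fitting block $j$ then leaves an error of at most

$$
Cq^2\rho V_j\le\tfrac12q\rho V_j.\tag{6}
$$

*The induction.* We show that stage $J$ begins with exactly the first $J-1$ blocks and with $\rho\le1/V_J$. This holds for $J=1$. It implies $E_i\le V_i/V_J\le q$ for $i<J$, so the preceding estimates apply. They give $\eta_J\le(M+1)q^2$.

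Consider the identification step for $J>1$. Each estimated pair level is within $Bq$ of its true value. Since $Bq\tau_1\le1$, the estimated levels have the correct order, and their errors change the threshold by at most a factor $e$. There are three cases.

- If block $J$ is a neuron block, then (4) and Lemma 6(ii) bound the residual below by $e^{-\lambda_J\tau_J}/C$. All missing pair levels, and $\Lambda$, are at least $\lambda_J+\gamma$. Since $e^{\gamma\tau_J/2}\ge q^{-2}$, the residual exceeds the threshold.
- If block $J$ is a pair block, both of its neurons are known, so it attains $\nu$. The residual is at most $Ce^{-\lambda_J\tau_J}$, which is below the threshold.
- If $J=M+1$, then $\nu=\Lambda$ and the residual is at most $Ce^{-\Lambda\tau_J}$. The algorithm returns.

Thus the correct block is chosen. By (6), it is inserted with error at most $q$, and $\rho\le1/V_J$ continues to hold.

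In a sweep, (6) bounds each new error by $q\rho V_j\le q$. The missing blocks contribute $1/V_{J+1}$ to $\rho$. Each sweep therefore replaces $\rho$ by at most

$$
\max\{q\rho,\ 1/V_{J+1}\}.
$$

Since $q\le1/e$ and $V_{J+1}/V_J\le e^{\Lambda\tau_1}$, the sweeps establish the invariant for stage $J+1$. On return, every error is at most $V_M/V_{M+1}\le e^{-(\Lambda-B)\Delta}\le\varepsilon$.

*Precision.* Evaluation errors of size $e^{-\Lambda\tau}$ are absorbed by the dummy term. We always have $\rho V_j\ge1/V_{M+1}\ge e^{-\Lambda\tau_1}$, so the spare factor $\frac12$ in (6) absorbs parameter rounding errors of size $\frac12qe^{-\Lambda\tau_1}$. Hence polynomially many bits suffice throughout. There are at most $B\Lambda\tau_1$ sweeps. ∎

### 5.2 Sigmoid Networks

**Theorem 8.** Let $\mathbf x_0,\dots,\mathbf x_d\in[-1,1]^d$ be chosen independently of an $S$-smoothed sigmoid network. Suppose the matrix with rows $(\mathbf x_i,1)$ has least singular value at least $\mu\in(0,1]$. Let $\varepsilon,\delta\in(0,1)$.

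There is a list of temperatures depending only on $N,S,\delta$, whose length and largest entry are $\operatorname{poly}(N,S,1/\delta)$, with the following property. With probability at least $1-\delta$ over the network, a deterministic algorithm given $P$-bit graduated labels of the $\mathbf x_i$ at these temperatures returns:

- the depth and all widths;
- all weights and biases to within $\varepsilon$, up to permutations within layers and flips.

Both $P$ and the running time are $\operatorname{poly}(N,S,1/\delta,\log\frac1{\varepsilon\mu})$. The labels of $\mathbf x_0$ alone yield everything except the weights and biases of the first layer.

*Proof.* By Lemma 5(a) with failure probability $\delta/(d+1)$, all $d+1$ curves are $B$-separated. Apply Theorem 7 to each with accuracy $\varepsilon'=2^{-B-2}\varepsilon\mu/(d+1)$. Mark the quantities belonging to $\mathbf x_i$ with a superscript $(i)$.

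Consider the network obtained by flipping the neurons with $s_v^{(0)}=-1$. Above the first layer, its weights are $\omega^{(0)}_{vu}$, its hidden biases are $-a_v^{(0)}$, and its output bias is $\alpha^{(0)}$. The curve of $\mathbf x_0$ gives all of these. The heights give the architecture.

It remains to find the affine functions $s_v^{(0)}z_v(\mathbf x)$ in the first layer. The magnitudes $|\omega_e^{(i)}|=|W_e|$ do not depend on $i$ and are $1/B$-separated. Sorting them matches the edges of the $d+1$ curves, and hence their neurons. Put $t_v=s_v^{(0)}s_v^{(i)}$. Then $t_o=1$ and

$$
\operatorname{sign}\big(\omega^{(0)}_{vu}\omega^{(i)}_{vu}\big)=t_vt_u.
$$

The signs on the left are recovered exactly because $|\omega_e|\ge2^{-B}$. They determine every $t_v$, working down from the output. For a first-layer neuron,

$$
s_v^{(0)}z_v(\mathbf x_i)=-t_va_v^{(i)}.
$$

Solving these $d+1$ linear equations gives its weights and bias with error at most $\sqrt{d+1}\,\varepsilon'/\mu\le\varepsilon$. ∎

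**Range of Temperatures.** Suppose the gold model has *gain* $R$, meaning that its hidden weights and biases are $R$ times those of an $S$-smoothed network. Its ordinary labels are then $f_R$, and its graduated labels are $f_{R\tau}$. For known $R\ge\tau_1+3$, Theorem 8 recovers the normalized parameters using only temperatures in $(0,1]$. The number and precision of the labels do not depend on $R$. For smaller gain, the method needs temperatures above 1.

### 5.3 SiLU Networks

**Theorem 9.** Let $f$ be an $S$-smoothed SiLU network. Fix a unit vector $\boldsymbol\xi$, a number $A\ge N$, and $\varepsilon,\delta\in(0,1)$. There is a deterministic algorithm that makes non-adaptive $P$-bit queries to $f$ and has the following guarantee outside an event of probability $\delta$. If $\boldsymbol\xi$ is $A$-regular, it returns a SiLU network $\hat f$ with skip connections such that

$$
|\hat f(\mathbf x)-f(\mathbf x)|\le\varepsilon(1+\|\mathbf x\|_2)\qquad\text{for all }\mathbf x\in\mathbb R^d.
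$$

The precision $P$, the number and norms of the queries, and the running time are $\operatorname{poly}(N,S,A,1/\delta,\log(1/\varepsilon))$.

*Proof.* Query $f(\mathbf x_0+\tau\boldsymbol\xi)$ for $\mathbf x_0\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_d\}$ and $\tau\in\bigcup_jT_j$. By Lemma 5(b) and Theorem 7, we recover all $d+1$ curves to accuracy $\varepsilon'$.

These curves have the same $a_v$, so their neurons are found in the same order. We thus obtain $g$ and $Q$, together with the values of $s_v\ell_v$ and $\ell_o$ at $\mathbf 0,\mathbf e_1,\dots,\mathbf e_d$. Every parameter in (2) is now known to within $2\varepsilon'$.

Let $\hat f$ be (2) with the estimated parameters, unrolled for $B$ updates. SiLU is 2-Lipschitz and satisfies $|\phi(z)|\le|z|$. Each update therefore amplifies magnitudes and errors by at most $2^{O(B)}$, and

$$
|\hat f(\mathbf x)-f(\mathbf x)|\le2^{O(B^2)}\varepsilon'(1+\|\mathbf x\|_2).
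$$

Take $\varepsilon'=2^{-O(B^2)}\varepsilon$. ∎

### 5.4 Several Temperatures and High Precision Are Both Needed

Say that a learner *predicts* $f_R$ if, with probability at least $2/3$, it outputs an efficiently computable function that is within $1/4$ of $f_R$ on two thirds of $\{0,1\}^d$. The learner may choose Boolean inputs adaptively.

**Theorem 10.** Assume that one-way functions exist. In each of the following settings there are $S$-smoothed sigmoid networks, with $N,S,R$ polynomial in $d$, for which no polynomial-time learner predicts $f_R$.

(a) The learner receives $P$-bit labels at temperature $R$ only, where $P$ is any prescribed polynomial in $d$. Here $N$ and $S$ do not depend on $P$.

(b) The learner receives $N^{1-c}$-bit labels at all temperatures of its choice, where $c\in(0,1)$ is any constant.

The proof is in Appendix C. Theorem 8 recovers the networks in (a) with a precision that does not depend on $R$. Consequently, no efficient procedure converts their ordinary labels on Boolean inputs, at that precision, into graduated labels.

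## 6 Conclusion and Future Work

For smoothed sigmoid networks, high-precision graduated labels permit polynomial-time recovery at every depth, even when ordinary labels are pseudorandom. For smoothed SiLU networks with a regular direction, ordinary high-precision queries suffice. The polynomials are large, and we make no claim of practical efficiency.

Three questions remain. **1)** Softplus is not covered, because its pair terms do not reveal the direction of a connection at leading order. **2)** GELU has Gaussian tails and needs a different schedule. **3)** Theorem 10(b) uses specially designed networks, so typical networks may be recoverable from much noisier graduated labels.

## A Proof of Lemma 6

For each activation, Step 1 proves (i) and (ii), and Step 2 constructs Fit. Three observations apply to both.

- Moving the shape parameters by at most $q$ changes every exponential below by a bounded factor, since $Bq(\tau_1+4)\le1$.
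- The term $X_j$ depends only on blocks $i\le j$. It and its derivatives are bounded by $Ce^{-\lambda_j\tau}\le Ce^{-\lambda_i\tau}$.
- The base block enters $F$ exactly through $X_1$, and Fit recovers it by interpolation.

For (i), it therefore suffices to show that each parameter of each block $j$ satisfies

$$
|\partial F-\partial X_j|\le Ce^{-(\lambda_j+\gamma)\tau}.\tag{7}
$$

### A.1 Steps 1 and 2: Sigmoid Activation

**Step 1.** By induction over layers, $0<h_v\le2e^{-a_v\tau}$ and $\tau|\sum_u\omega_{vu}h_u|\le Ce^{-\gamma\tau}\le\frac12$. It follows that both $h_v$ and $h_v(1-h_v)$ equal

$$
e^{-a_v\tau}\big(1+O(Ce^{-\gamma\tau})\big).
$$

Let $e$ leave $u$, and let $p$ be the height of $u$. By the chain rule, $\partial F/\partial\omega_e$ is a sum over paths to $o$ that begin with $e$. A path contributes $\tau^ph_u$, multiplied by its other edge weights and by $h_w(1-h_w)$ for each of its other hidden neurons $w$.

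The path $\pi(e)$ contributes $\partial X_e/\partial\omega_e$, up to the error allowed in (7). Any other path uses a non-leader $w$ in a layer where $\pi(e)$ uses the leader $m$. The number $a_w-a_m$ is the difference of the levels of two neuron blocks, so it is at least $\gamma$. Such a path contributes at most $Ce^{-(\lambda(e)+\gamma)\tau}$, and there are at most $B^B$ paths. This proves (7) for $\omega_e$.

Similarly, $\partial F/\partial a_u$ is $-\tau h_u(1-h_u)$ times a sum over all paths from $u$ to $o$. Let $e$ be the main edge of $u$. The path $\pi(e)$ contributes $-\tau X_e=\partial X_e/\partial a_u$, up to the allowed error, and the other paths are bounded as before. This proves (i).

Part (ii) follows from the formula for $X_e$ and the bounds $2^{-B}\le|\omega_{e'}|\le2^B$.

**Step 2.** For a neuron block, the supplied values have the form

$$
Y(\tau)=\kappa\tau^pe^{-\lambda\tau}(1+O(C\eta)),\qquad 1/C\le|\kappa|\le C.
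$$

At $\tau=\tau_j$,

$$
\ln\frac{Y(\tau)Y(\tau+2)}{Y(\tau+1)^2}=p\ln\Big(1-\frac1{(\tau+1)^2}\Big)+O(C\eta).
$$

Dividing and rounding gives $p$ exactly, since the error after division is at most $Cq<\frac12$. Next,

$$
\lambda=\ln\frac{Y(\tau)}{Y(\tau+1)}+p\ln(1+1/\tau)+O(C\eta),
$$

and $Y(\tau)\tau^{-p}e^{\lambda\tau}$ gives $\kappa$ with relative error $C\eta$.

Let $\lambda'$ and $\kappa'$ be the level and weight product of the leader at height $p-1$, with $\lambda'=0$ and $\kappa'=1$ if $p=0$. They are computed from earlier blocks. Then $a_u=\lambda-\lambda'$ and $\omega_e=\kappa/\kappa'$, with errors at most $C\eta$.

For a pair block, the factor $X_e/\omega_e$ depends only on earlier blocks. Its magnitude is at least $e^{-\lambda(e)\tau}/C$, and it is known with relative error $C\eta$. Dividing $Y(\tau_j)$ by it gives $\omega_e$ to within $C\eta$.

### A.2 Steps 1 and 2: SiLU Activation

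**Step 1.** For $r\le0$ and $k=0,1,2$,

$$
\phi^{(k)}(r)=(r+k)e^r+O\big((1+|r|)e^{2r}\big).
$$

Our choice of $\Delta$ ensures $r_v\le-2$. By induction over the updates, $|h_v|\le Ce^{-a_v\tau}$ and $|\sum_uQ_{vu}h_u|\le Ce^{-\gamma\tau}\le1$.

Let $h^{(n)}$ be the result of update $n$, and let $D^{(n)}$ be the diagonal matrix of the values of $\phi'$ in that update. For $n\ge1$,

$$
h^{(n)}_v=r_ve^{r_v}+O(Ce^{-(a_v+\gamma)\tau}),\qquad D^{(n)}_{vv}=(1+r_v)e^{r_v}+O(Ce^{-(a_v+\gamma)\tau}).\tag{8}
$$

Since $\partial F/\partial g_v=h_v^{(B)}$, this proves (7) for $g_v$. For the parameters $a_v$, $c_v$ and $Q_{vu}$, differentiation gives

$$
\partial h^{(n)}=D^{(n)}\big(\partial r+(\partial Q)h^{(n-1)}\big)+D^{(n)}Q\,\partial h^{(n-1)}.
$$

If the parameter belongs to block $j$, the first term has norm at most $Ce^{-\lambda_j\tau}$. Also $\|D^{(n)}Q\|\le Ce^{-\gamma\tau}\le\frac12$. Hence $\|\partial h^{(n)}\|\le Ce^{-\lambda_j\tau}$ for all $n$, and the second term has norm at most $Ce^{-(\lambda_j+\gamma)\tau}$.

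Take $n=B\ge2$ and use (8). Up to the error allowed in (7), $\partial F$ equals $g_v(1+r_v)e^{r_v}\partial r_v$ for $a_v$ and $c_v$. For $Q_{vu}$ it equals $g_v(1+r_v)r_ue^{r_u+r_v}$. These are the derivatives of the leading terms in Table 1, which proves (i).

Part (ii) follows from $|r_v|\ge2$, $|c_v|\le B$ and the bounds on the coefficients.

**Step 2.** For a neuron block,

$$
X_j(\tau)=(\kappa_1\tau+\kappa_0)\beta^\tau,\qquad \beta=e^{-a_v},\quad\kappa_1=-g_va_ve^{c_v},\quad\kappa_0=g_vc_ve^{c_v}.
$$

The exact values $Y_k=X_j(\tau_j+k)$ satisfy

$$
Y_2=2\beta Y_1-\beta^2Y_0,\qquad Y_3=2\beta Y_2-\beta^2Y_1.
$$

Regard this as a linear system in $(2\beta,-\beta^2)$. Its determinant is $Y_1^2-Y_0Y_2=\kappa_1^2\beta^{2\tau_j+2}$. After division by $\beta^{\tau_j}$, its entries are at most $C$ and its determinant is at least $1/C$. Solving it with the supplied values gives $\beta$ to within $C\eta$. Since $\beta\ge e^{-B}$, it also gives $a_v$ to within $C\eta$.

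Linear interpolation then gives $\kappa_0$ and $\kappa_1$, and

$$
c_v=-a_v\kappa_0/\kappa_1,\qquad g_v=-\kappa_1e^{-c_v}/a_v.
$$

Each operation amplifies the error by at most $C$.

For a pair block, divide the supplied values by the estimate of $e^{r_u+r_v}$ and interpolate at three points. This gives, to within $C\eta$, the coefficients of the quadratic

$$
(U+U')(1+r_u)r_v+U(r_u-r_v),\qquad U=g_vQ_{vu},\quad U'=g_uQ_{uv}.
$$

Its leading coefficient is $(U+U')a_ua_v$, which gives $U+U'$. After the first summand is subtracted, the coefficient of $\tau$ is $U(a_v-a_u)$, which gives $U$. Finally, divide by $g_v$ and $g_u$. All divisors are at least $1/C$ in magnitude by separation, so the errors are at most $C\eta$. ∎

## B Separation of Smoothed Networks

We use one elementary fact. If $Z$ has density at most $K$, then $|Z|$ lies within $\gamma$ of a given number with probability at most $4K\gamma$.

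### B.1 Proof of Lemma 5(a)

There are $O(N^2)$ blocks. All levels and coefficients have magnitude $O(N^2S)$. With probability $1-O(N^4S\gamma)$, the numbers $|\omega_e|=|W_e|$ are at least $\gamma$ and differ pairwise by at least $\gamma$.

For the levels, associate the empty path with the base block and the path $\pi(e)$ with each edge $e$. These paths are distinct. Given two of them, let $k$ be the last hidden layer in which they differ. One passes through a neuron $w$ of that layer. The other passes through some $w'\ne w$, or starts above layer $k$, in which case we put $a_{w'}=0$. Up to sign, the levels differ by

$$
a_w-a_{w'}+Z,
$$

where $Z$ is the difference of the path sums below layer $k$. For fixed edges and fixed $k$, the quantity $Z$ depends only on parameters of layers below $k$.

Fix the edges, $w$ and $w'$, and condition on all parameters except $b_w$. Then $Z$ and $a_{w'}$ are fixed, while $\bar z_w$ has density at most $S$. The displayed quantity has magnitude below $\gamma$ with probability at most $4S\gamma$. There are $O(N^6)$ choices, so a sufficiently large $B=O(N^6S/\delta)$ suffices. ∎

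### B.2 Proof of Lemma 5(b)

Regularity gives $a_v\le A\sqrt d$ and $|c_v|\le2A$. The path formulas bound all coefficients by $(2NS)^{O(N)}$. The remaining conditions do not depend on $\mathbf x_0$.

*Levels.* The difference of two levels is a nontrivial combination of the $a_v$ with coefficients in $\{0,\pm1\}$. Choose a neuron $v$ with a nonzero coefficient in the last layer involved. Condition on all parameters except its incoming weights. This fixes the other terms of the combination.

If the preceding layer has a slope $\zeta_u\ge1/A$, then $\zeta_v$ has density at most $SA$. The same holds in the first layer, because $\|\boldsymbol\xi\|_\infty\ge1/A$. If the preceding layer has no such slope, the direction is not regular. Hence the probability that $\boldsymbol\xi$ is regular and two levels are closer than $\gamma$ is $O(N^4SA\gamma)$. This is at most $\delta/2$ for a polynomial $B$.

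*Coefficients.* Fix a candidate set of active neurons that meets every hidden layer, and regard $o$ as active. For this set, define $g_o=1$ and $g_v=\sum_wW_{wv}g_w$, summing over active $w$ in the next layer. Choose one such neuron $w(v)$ for each $v$.

None of these $g_w$ depends on $W_{w(v)v}$. Therefore

$$
\Pr\big[|g_v|<\eta|g_{w(v)}|\big]\le2S\eta.
$$

Take $\eta=\delta/(4SN2^N)$, and apply a union bound over all $v$ and all candidate sets. With probability at least $1-\delta/2$, every such set has $|g_v|\ge\eta^N$ for all $v$. When $\boldsymbol\xi$ is regular, the true active set is among the candidates. Finally, $\eta^N\ge2^{-B}$ for a polynomial $B$. ∎

### B.3 Regularity under He Initialization

Let all widths be $k$ and let $L\le k/1000$. Take independent symmetric uniform weights of variance $2/\text{fan-in}$, and biases uniform on $[-1,1]$.

Put $Z_0=1$ and $Z_l=\frac dk\sum_{v\in\text{layer }l}(\zeta_v)_+^2$. By symmetry, $Z_l$ is a martingale. Linear combinations of the weights have kurtosis at most 3, so $\mathbb EZ_l^2\le(1+5/k)^l$. By Kolmogorov's inequality, all $Z_l$ exceed $1/2$ except with probability $4(e^{0.005}-1)<0.03$. In that case every layer has a slope of at least $1/\sqrt{2d}$.

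Negating the incoming weights and bias of a neuron negates both $\zeta_v$ and $\ell_v$. Masking by activity therefore at least halves the second moment of each coefficient of $\ell_v$. The next layer doubles it and adds at most 1. All these second moments are thus $O(L)$. By Markov's inequality and a union bound, all coefficients are at most $\operatorname{poly}(N)$ with probability at least $0.95$. ∎

## C Proof of Theorem 10

One-way functions yield a keyed family of functions $G:\{0,1\}^d\to\{0,1\}$ with polynomial-size circuits that no polynomial-time oracle algorithm can distinguish from a random function [11, 12]. In particular, no such algorithm can, with probability $2/3$, produce a predictor that agrees with $G$ on two thirds of the inputs.

Write the circuit as a layered threshold network with one neuron in its last hidden layer and an architecture independent of the key. Each gate has at most two nonzero weights, equal to $\pm1$, and its pre-activation has magnitude at least $1/2$. Give the output unit weight 1 and bias 0.

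Perturb every parameter, including the zero weights, uniformly in $[-\varsigma,\varsigma]$, where $\varsigma\le1/(8(N+1))$ is inverse polynomial. The network is $S$-smoothed with $S=1/\varsigma$. Its hard-threshold pre-activations keep their signs and have magnitude at least $3/8$.

For $\tau\ge12$, every neuron is within $e^{-\tau/4}$ of its Boolean value. Indeed, if this holds in one layer, the pre-activations of the next move by at most $\frac{17}8e^{-3}<\frac18$, leaving a margin of $1/4$.

**Part (a).** Take $R\ge4P+12$. The label $f_R(\mathbf x)$ is within $2^{-P-1}$ of $W_oG(\mathbf x)+b_o$, where $W_o,b_o$ are the output parameters. An algorithm with oracle access to $G$ can sample these two parameters and supply valid $P$-bit labels. Since $|f_R-G|<1/4$, rounding a predictor for $f_R$ gives a predictor for $G$, a contradiction.

**Part (b).** Let $P\ge1$ be an integer, $K=P+2$ and $w=1/(4K)$. Between the circuit and the output unit, insert a chain of $K$ single neurons, each with unperturbed pre-activation $w(h-\frac12)$. Choose $P$ polynomial in $d$ and so large that $P\ge N^{1-c}$, where $N$ now counts the chain. Perturb all parameters as above, with the further restriction $\varsigma\le w/16$.

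If the input of a chain neuron is within $1/8$ of a Boolean value, its pre-activation has the corresponding sign and magnitude at least $w/4$. At $R=12/w$ the chain therefore transmits the bit with error at most $e^{-3}$, and $|f_R-G|<1/4$.

To simulate labels, sample the chain and output parameters once, and feed the exact bit $G(\mathbf x)$ into the chain. At temperature $\tau$, each chain neuron is $(\tau w/2)$-Lipschitz, and the output unit is 2-Lipschitz. If $\tau w\le1$, the simulation error is at most $2\cdot2^{-K}$. If $\tau w>1$, then $\tau>12$ and the error is at most

$$
2e^{-\tau/4}(\tau w/2)^K\le2\cdot2^{-K}e^{-\tau/4+K\tau w}=2\cdot2^{-K}.
$$

Since $2\cdot2^{-K}=2^{-P-1}$, the simulation supplies valid $P$-bit labels at every temperature. A successful learner would again predict $G$, a contradiction. ∎
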